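# Minimaxity of the Stein Risk-Minimization Estimator under Weighted and Matrix Quadratic Losses and with an Estimated Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies Stein's isotonized risk-minimization (RM) estimator of a $p\times m$ normal mean matrix, where $p\ge2$ and $m\ge p+2$. Kubokawa and Tsukuma (2008) proved it minimax under the Frobenius loss with known covariance, for $p=2,3$ and $m\ge2p$. We strengthen this result in two ways, in every dimension.

For known covariance, we give a necessary and sufficient condition for minimaxity under the matrix quadratic loss, that is, under all weightings of the rows at once. The condition is an inequality for the largest zero of a Laguerre polynomial. It holds when $m\ge(3+2\sqrt2)p$, and this constant is best possible as $p\to\infty$. We also obtain the exact condition for a scale of classes of losses joining the Frobenius loss to the matrix loss.

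For unknown covariance, estimated by an independent Wishart matrix with $n\ge p$ degrees of freedom, we show that a plug-in RM estimator is minimax under the invariant loss whenever $m\ge2p$. For $n\ge3p$, it suffices that $(2p-m)(n+p+1)\le\frac23(p^2-1)$.

*Key words and phrases:* Isotonic regression, Laguerre polynomial, matrix quadratic loss, minimaxity, Stein estimator, unbiased estimate of risk, unknown covariance matrix.

## 1 Introduction

Let $X$ be a $p\times m$ random matrix with
$$X\sim\mathcal N_{p\times m}(\Theta,I_p\otimes I_m).\tag{1.1}$$
Throughout the paper, $p\ge2$ and $c=m-p-1\ge1$. An estimator $\delta$ of $\Theta$ is assessed by the weighted quadratic loss
$$\operatorname{tr}Q(\delta-\Theta)(\delta-\Theta)^t,\tag{1.2}$$
where $Q$ is nonnegative definite. The choice $Q=I_p$ gives the Frobenius loss. Other weights arise when a linear combination of the rows is of interest, or when data with a known covariance matrix are reduced to (1.1) but errors are measured in the original units.

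The risk is $\operatorname{tr}QR(\delta,\Theta)$, where $R(\delta,\Theta)=E[(\delta-\Theta)(\delta-\Theta)^t]$. The estimator $X$ is minimax, with constant risk $m\operatorname{tr}Q$. Following Matsuda and Strawderman (2022), we call $\delta$ *minimax under the matrix quadratic loss* if $R(\delta,\Theta)\preceq mI_p$ for all $\Theta$. This is the same as minimaxity under (1.2) for every $Q$.

Write $XX^t=U\Lambda U^t$, where $U$ is orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1>\dots>\lambda_p>0$. Stein (1973) considered the estimators $X-U\operatorname{diag}(\phi_i)U^tX$, where the $\phi_i$ are functions of $\Lambda$. Dropping a derivative term from the unbiased estimate of the Frobenius risk and minimizing the remainder leads to
$$\phi_i^{RM}=\frac c{\lambda_i}+2\sum_{j\ne i}\frac1{\lambda_i-\lambda_j}.$$
These factors need not increase with $i$, so they are replaced by their isotonic regression with weights $\lambda_i$:
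$$\phi_i^{RM*}=\min_{k\ge i}\max_{j\le i}\frac{\sum_{l=j}^k\lambda_l\phi_l^{RM}}{\sum_{l=j}^k\lambda_l}.\tag{1.3}$$
The **Stein RM estimator** is $\delta^{RM*}=X-U\operatorname{diag}(\phi_i^{RM*})U^tX$. Its positive part $\delta_+^{RM*}$ uses $\min(\phi_i^{RM*},1)$ in place of $\phi_i^{RM*}$.

Kubokawa and Tsukuma (2008) proved that $\delta^{RM*}$ is minimax under the Frobenius loss when $p=2,3$ and $m\ge2p$, by examining each pattern of pooling in (1.3). They suggested $m\ge2p$ as the condition for general $p$.

Minimaxity under the matrix loss is a stronger requirement. Matsuda and Strawderman (2022) established it for the estimator of Efron and Morris (1972) and for Bayes estimators under matrix superharmonic priors. Matsuda (2024) derived a formula for the matrix risk of orthogonally equivariant estimators. For unknown covariance, unbiased risk estimates and minimax estimators were given by Bilodeau and Kariya (1989) and Konno (1991). We know of no minimaxity result for the isotonized estimator in either setting.

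The purpose of this paper is to treat both settings for all $p$. The difficulty is that a bound on the trace of the unbiased risk estimate no longer suffices, and each eigenvalue must be controlled. Our main tool is an inequality that does this for every pooling pattern (Lemma 3.2). It extends a classical sum rule for the zeros of Laguerre polynomials (see Ahmed et al., 1979). These zeros enter because, by Stieltjes' electrostatic interpretation, they form the configuration at which all the $\phi_i^{RM}$ equal one.

Section 2 states the results and Section 3 proves them. Section 4 evaluates the conditions in some examples.

## 2 Minimaxity of the Stein risk-minimization estimator

From now on, $\phi_i$ stands for $\phi_i^{RM*}$ and $\partial_i$ for $\partial/\partial\lambda_i$. Put
$$A_i=\sum_{j\ne i}\frac{\lambda_j(\phi_j-\phi_i)}{\lambda_i-\lambda_j},\qquad D_i=\lambda_i\phi_i^2-2m\phi_i-4\lambda_i\partial_i\phi_i+2A_i,\tag{2.1}$$
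and
$$w(y)=y-2(c+2)-\frac{2c(c-2)}y,\qquad y>0.$$
Every term of $A_i$ is nonnegative. We begin with a bound on each eigenvalue of the unbiased estimate of the matrix risk.

**Proposition 2.1** *In the model (1.1),*
$$R(\delta^{RM*},\Theta)=mI_p+E[U\operatorname{diag}(D_i)U^t].\tag{2.2}$$
*For almost every $\Lambda$,*
$$3D_i\le\phi_i\{w(\lambda_i\phi_i)+2(p-1)\}-2A_i,\qquad i=1,\dots,p,\tag{2.3}$$
$$\sum_iD_i\le(2p-m)\sum_i\phi_i-\sum_iA_i.\tag{2.4}$$
*Both are equalities on the set $\{\phi_1^{RM}<\dots<\phi_p^{RM}\}$.*

Let $\xi_k$ be the largest zero of the Laguerre polynomial $L_k^{(c-1)}$, and define
$$d=\frac{w(\xi_p)+2(p-1)}3=\frac{\xi_p^2-2(m-2p+2)\xi_p-2c(c-2)}{3\xi_p}.$$
For $0\le\varepsilon\le1$, let
$$\mathcal Q_\varepsilon=\{Q:\ \operatorname{tr}Q=1,\ Q\succeq(1-\varepsilon)I_p/p\}.$$
Up to scale, $\mathcal Q_0$ contains only the Frobenius weight and $\mathcal Q_1$ contains all weights. The main result is as follows.

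**Proposition 2.2** *In the model (1.1), the following are equivalent for each $\varepsilon\in[0,1]$.*

(a) *$\delta^{RM*}$ is minimax under (1.2) for every $Q\in\mathcal Q_\varepsilon$.*

(b) *$\delta^{RM*}$ is minimax under (1.2) for $Q=(1-\varepsilon)I_p/p+\varepsilon vv^t$, for some unit vector $v$.*

(c) $\varepsilon d\le(1-\varepsilon)(m-2p)$.

*Moreover, if $m=2p$ and $p\ge3$, then $\delta^{RM*}$ is minimax under (1.2) only when $Q$ is a multiple of $I_p$.*

At $\varepsilon=0$, condition (c) reads $m\ge2p$, so the results of Kubokawa and Tsukuma (2008) are the cases $\varepsilon=0$, $p=2,3$. The next proposition treats $\varepsilon=1$ and makes (c) explicit. Let
$$\kappa(\varepsilon)=\big(\varepsilon+\sqrt{\varepsilon^2-\varepsilon+2}\big)^2,$$
so that $\kappa(0)=2$ and $\kappa(1)=3+2\sqrt2$.

**Proposition 2.3** (1) *In the model (1.1), each of $\delta^{RM*}$ and $\delta_+^{RM*}$ is minimax under the matrix quadratic loss if and only if $d\le0$.*

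(2) *For $p=2$, we have $d\le0$ for all $m\ge4$. For $p=3$, we have $d\le0$ if and only if $m\ge9$.*

(3) *Condition* (c) *holds whenever $m\ge\kappa(\varepsilon)p$. If $p\to\infty$ and $m/p\to\gamma<\kappa(\varepsilon)$, it fails for all large $p$.*

Finally, suppose that
$$X\sim\mathcal N_{p\times m}(\Theta,\Sigma\otimes I_m),\qquad S\sim\mathcal W_p(n,\Sigma),\qquad n\ge p,\tag{2.5}$$
where $X$ and $S$ are independent and the positive definite matrix $\Sigma$ is unknown. Under the invariant loss $\operatorname{tr}\Sigma^{-1}(\delta-\Theta)(\delta-\Theta)^t$, the estimator $X$ is minimax with risk $mp$. Define
$$\widehat\delta=\widehat\Sigma^{1/2}\,\delta^{RM*}(\widehat\Sigma^{-1/2}X),\qquad\widehat\Sigma=\frac S{n+p+1}.$$
The divisor $n+p+1$ is the one used in the Efron–Morris estimator for this model.

**Proposition 2.4** *In the model (2.5) with the invariant loss, $\widehat\delta$ is minimax in each of the following cases:*

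(1) *$m\ge2p$;*

(2) *$n\ge3p$ and $(2p-m)(n+p+1)\le\frac23(p^2-1)$.*

*If $p$ and $m<2p$ are fixed, then $\widehat\delta$ fails to be minimax for every sufficiently large $n$.*

Thus estimating $\Sigma$ requires no stronger condition on $m$ than knowing it, and it sometimes allows a weaker one.

## 3 Proof of the minimaxity

Put
$$F_i=\sum_{j\ne i}\frac1{\lambda_i-\lambda_j},\quad y_i=\lambda_i\phi_i,\quad z_i=y_i-c,\quad e_i=\lambda_i(\phi_i^{RM}-\phi_i)=2\lambda_iF_i-z_i.$$
A *block* is a maximal set of indices on which $\phi_i$ is constant. It consists of consecutive indices, and its *span* is the closed interval between its smallest and largest $\lambda_i$. Let $B(i)$ be the block containing $i$, and define
$$K_i=\sum_{j\notin B(i)}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2},\qquad T_i=\sum_{j\ne i}\frac{y_i-y_j}{\lambda_i-\lambda_j}=(p-1)\phi_i-A_i,\qquad\Gamma_i=-4\partial_iy_i-2T_i.$$
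Then (2.1) becomes
$$D_i=(y_i-2c)\phi_i+\Gamma_i.\tag{3.1}$$

For any set $B$ of $b$ indices,
$$\sum_{k\in B}\lambda_k\phi_k^{RM}=cb+b(b-1)+2\sum_{k\in B}\sum_{j\notin B}\frac{\lambda_k}{\lambda_k-\lambda_j}.\tag{3.2}$$
This is positive for $B=\{1,\dots,b\}$. Hence $\phi_1>0$ by (1.3), and all the $\phi_i$ are positive.

By (1.3), the $\phi_i$ are locally Lipschitz and homogeneous of degree $-1$. The averages in (1.3) are finitely many rational functions, so their ordering is locally constant outside a closed null set. The blocks are then locally constant too, and derivatives are always taken at such points.

On a block $B$, the value $\phi_i$ is (3.2) divided by $\lambda_B=\sum_{k\in B}\lambda_k$. Therefore, for $i\in B$,
$$\partial_j\phi_i=-\frac{2K_j+y_j}{\lambda_j\lambda_B}\quad(j\in B),\qquad\partial_j\phi_i=\frac2{\lambda_B}\sum_{k\in B}\frac{\lambda_k}{(\lambda_k-\lambda_j)^2}\quad(j\notin B).\tag{3.3}$$

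### 3.1 Preliminary lemmas

**Lemma 3.1** (1) *For every block $B$, $\sum_{i\in B}e_i=0$. If $h$ is nondecreasing on the span of $B$, then $\sum_{i\in B}e_ih(\lambda_i)\ge0$.*

(2) *Let $J$ be a set of indices, let $x>0$ differ from all $\lambda_j$ with $j\in J$, and put $r_j=x/(x-\lambda_j)$. Then $\lambda_jr_j=x(r_j-1)$, $r_j^2-r_j=x\lambda_j/(x-\lambda_j)^2$, and*
$$2\sum_{j\in J}r_j\sum_{l\in J,\,l\ne j}\frac{\lambda_j}{\lambda_j-\lambda_l}=\Big(\sum_{j\in J}r_j\Big)^2-\sum_{j\in J}r_j^2.$$

(3) $\sum_iT_i=\sum_i\phi_iz_i$ *and* $2\sum_iy_iT_i=\sum_i\phi_iy_i(z_i+e_i)$.

**Proof.** On a level set, an isotonic regression equals the weighted average of the data, and it does not exceed the weighted average over any initial segment (Robertson, Wright and Dykstra, 1988, Chapter 1). So the partial sums of $e_i$ along $B$ are nonnegative and the last one is zero. Since $h(\lambda_i)$ is nonincreasing in $i$, summation by parts gives (1).

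The first two identities in (2) are immediate. The third follows from $(\lambda_jr_j-\lambda_lr_l)/(\lambda_j-\lambda_l)=r_jr_l$.

For (3), pairing $(i,j)$ with $(j,i)$ gives $\sum T_i=2\sum y_iF_i$ and $\sum y_iT_i=\sum y_i^2F_i$. Now use $2y_iF_i=\phi_i(z_i+e_i)$ and $\sum\phi_ie_i=0$. ∎

For $x>0$, the function $\lambda\mapsto x/(x-\lambda)$ increases on each side of $x$. Lemma 3.1(1) therefore gives
$$\sum_{j\in B}\frac{x\,e_j}{x-\lambda_j}\ge0\quad\text{for every block }B\text{ whose span does not contain }x.\tag{3.4}$$

**Lemma 3.2** *The following inequalities hold. If all blocks are singletons, they are equalities.*

(1) $3K_i\le\lambda_iT_i-\frac14z_i(z_i+2)$ *for every $i$.*

(2) $3\sum_i\phi_iK_i\le\sum_iy_iT_i-\frac14\sum_i\phi_i\{z_i(z_i+2)+y_ie_i\}$.

(3) $4\sum_iK_i/\lambda_i\le\sum_iT_i$.

**Proof.** Fix a block $B$ of size $b$, with common value $\phi$. On its span, define
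$$G(x)=2\sum_{j\notin B}\frac x{x-\lambda_j},\qquad u(x)=x\phi-c-G(x).$$
Both $G(x)$ and $G(x)/x$ are nonincreasing, so both $u(x)$ and $u(x)/x$ are increasing. For $i\in B$, put $G_i=G(\lambda_i)$, $u_i=u(\lambda_i)$ and
$$f_i=2\sum_{k\in B,\,k\ne i}\frac{\lambda_i}{\lambda_i-\lambda_k},\qquad\omega_i=\sum_{k\in B,\,k\ne i}\frac{\lambda_i(u_i-u_k)}{\lambda_i-\lambda_k},\qquad s_i=\omega_i-\frac{u_i(u_i+2)}4.$$
Then $e_i=f_i-u_i$, so $\sum_Bu_i=\sum_Bf_i=b(b-1)$.

Each term of $\omega_i$ is nonnegative because $u(x)$ increases. Each term also equals $u_i+(\lambda_ku_i-\lambda_iu_k)/(\lambda_i-\lambda_k)$, which is at least $u_i$ because $u(x)/x$ increases. Hence
$$\omega_i\ge(b-1)\max(u_i,0).\tag{3.5}$$

*Step 1: an identity.* Fix $i\in B$. Put $r_j=\lambda_i/(\lambda_i-\lambda_j)$ for $j\notin B$, and let $E_i=\sum_{j\notin B}r_je_j$. By (3.4), $E_i\ge0$. Also $\sum r_j=G_i/2$ and $\sum r_j^2=G_i/2+K_i$.

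We compute $\sum_{j\notin B}r_j\lambda_j\phi_j^{RM}$ in two ways. Writing $\lambda_j\phi_j^{RM}=\lambda_j(\phi_j-\phi)+\lambda_j\phi+e_j$ gives
$$\lambda_iA_i+y_i\{G_i/2-(p-b)\}+E_i.$$
Next write $\lambda_j\phi_j^{RM}=c+2\sum_{l\ne j}\lambda_j/(\lambda_j-\lambda_l)$, and separate the terms with $l\notin B$, $l=i$ and $l\in B\setminus\{i\}$. By Lemma 3.1(2), this gives
$$\frac{cG_i}2+\Big(\frac{G_i^2}4-\frac{G_i}2-K_i\Big)-2K_i+\sum_{k\in B,\,k\ne i}\frac{\lambda_i(G_i-G_k)}{\lambda_i-\lambda_k}.$$
Since $G_k=z_k-u_k$, the last sum is $(b-1)y_i-\omega_i$, and $G_i(G_i-2z_i-2)=u_i(u_i+2)-z_i(z_i+2)$. Equating the two expressions yields
$$3K_i=\lambda_iT_i-\tfrac14z_i(z_i+2)-E_i-s_i.\tag{3.6}$$
If $b=1$, then $s_i=0$. If all blocks are singletons, then also $e_i=E_i=0$, which gives equality in (1) and (2).

*Step 2: $s_i\ge0$ at the two ends of a block.* Let $b\ge2$, and let $i$ be the first or last index of $B$. If $-2\le u_i\le2b-2$, the claim follows from (3.5), since $0\le(u_i+2)/4\le b-1$.

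The $u_k$ decrease in $k$ and have mean $b-1$. So only two cases remain: $i$ is first and $u_i>2b-2$, or $i$ is last and $u_i<-2$. Put $\rho=(u_i+2)/2$, so that $\rho>b$ in the first case and $\rho<0$ in the second.

The function $x\mapsto\sum_{k\in B}x/(x-\lambda_k)$ maps $(\lambda_i,\infty)$ onto $(b,\infty)$ in the first case, and $(0,\lambda_i)$ onto $(-\infty,0)$ in the second. Choose $x$ in the relevant interval so that the numbers $r_k=x/(x-\lambda_k)$, $k\in B$, sum to $\rho$.

In both cases, $\lambda_i/(\lambda_i-\lambda_k)-r_k$ has the sign of $u_i-u_k$ for $k\ne i$. Using (3.4), Lemma 3.1(2) and $r_k^2\ge r_k$, we obtain
$$\begin{aligned}\omega_i&\ge\sum_{k\in B}r_k(u_i-u_k)=\rho u_i-\sum_{k\in B}r_kf_k+\sum_{k\in B}r_ke_k\\&\ge\rho u_i-\rho^2+\rho=\frac{u_i(u_i+2)}4.\end{aligned}$$

*Step 3: proof of (1).* On the span of $B$, consider
$$\Omega(x)=\sum_{j\notin B}\Big\{\frac{3x\lambda_j}{(x-\lambda_j)^2}+\frac{x\lambda_j(\phi_j-\phi)}{x-\lambda_j}\Big\}+\frac{(x\phi-c)(x\phi-c+2)}4-(p-1)x\phi.$$
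Inequality (1) says that $\Omega(\lambda_i)\le0$. By (3.6) and Step 2, this holds at both ends of the span. Since $\phi_j-\phi$ has the sign of $x-\lambda_j$,
$$\Omega''(x)=\sum_{j\notin B}\Big\{\frac{6\lambda_j(x+2\lambda_j)}{(x-\lambda_j)^4}+\frac{2\lambda_j^2(\phi_j-\phi)}{(x-\lambda_j)^3}\Big\}+\frac{\phi^2}2>0.$$
By convexity, $\Omega\le0$ on the whole span.

*Step 4: proof of (2).* Pairing the indices gives
$$\sum_B\omega_i=\sum_{i\in B}u_i\sum_{k\in B,\,k\ne i}\frac{\lambda_i+\lambda_k}{\lambda_i-\lambda_k}=\sum_Bu_i(f_i-b+1)=\sum_Bu_ie_i+\sum_Bu_i^2-b(b-1)^2.$$
Also $\sum_B\omega_i\ge b(b-1)^2$ by (3.5). Thus
$$\begin{aligned}4\sum_Bs_i&=3\sum_B\omega_i+\sum_Bu_ie_i-b(b-1)^2-2b(b-1)\\&\ge\sum_Bu_ie_i+2b(b-1)(b-2)\ \ge\ \sum_By_ie_i,\end{aligned}$$
where the last step uses Lemma 3.1(1) with $h=-c-G$. Multiplying (3.6) by $\phi_i$ and summing over all blocks proves (2).

*Step 5: proof of (3).* Let $\bar F_i=G_i/(2\lambda_i)=\sum_{j\notin B(i)}(\lambda_i-\lambda_j)^{-1}$, and put
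$$M=-\sum_B\ \sum_{j,l\in B,\ j<l}\frac{G_j-G_l}{\lambda_j-\lambda_l}\ge0.$$
Then $\sum_if_i\bar F_i=-M$. Expand
$$\sum_i\lambda_i\bar F_i^2=\sum_i\sum_{j,l\notin B(i)}\frac{\lambda_i}{(\lambda_i-\lambda_j)(\lambda_i-\lambda_l)}.$$
The terms with $j=l$ sum to $\sum K_i/\lambda_i$, and those with $j\ne l$ in a common block sum to $M$. The terms with $i,j,l$ in three different blocks cancel, because the second divided differences of a linear function vanish. This cancellation is the one in Lemma 3.1 of Kubokawa and Tsukuma (2008).

Since $G(x)/x$ is nonincreasing, Lemma 3.1(1) gives
$$0\ge\sum_ie_i\bar F_i=\sum_i(2\lambda_i\bar F_i+f_i-z_i)\bar F_i=2\sum_i\frac{K_i}{\lambda_i}+M-\sum_iz_i\bar F_i.$$
Here $\sum z_i\bar F_i$ is the sum of $(y_i-y_j)/(\lambda_i-\lambda_j)$ over pairs $i<j$ in different blocks. Within a block this quotient equals $\phi_i>0$, so $\sum z_i\bar F_i\le\frac12\sum T_i$. This proves (3). If all blocks are singletons, every step is an equality. ∎

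**Lemma 3.3** *Almost everywhere,*
$$3\Gamma_i\le2T_i-\frac{2z_i(z_i+2)}{\lambda_i},\qquad\sum_i\Gamma_i\le0,\qquad\sum_iy_i\Gamma_i\le-\frac23\sum_i(z_i+2)T_i.$$
*If all blocks are singletons, these are equalities.*

**Proof.** By (3.3), $\partial_iy_i=\phi_i-(2K_i+y_i)/\lambda_{B(i)}\ge-2K_i/\lambda_i$, with equality for a singleton. Hence $\Gamma_i\le8K_i/\lambda_i-2T_i$, and the first two claims follow from parts (1) and (3) of Lemma 3.2. Part (2) gives
$$\sum_iy_i\Gamma_i\le\frac23\sum_iy_iT_i-\frac23\sum_i\phi_i\{y_i(z_i+e_i)-(c-2)z_i\}.$$
By Lemma 3.1(3), the last sum is $2\sum y_iT_i-(c-2)\sum T_i$. The third claim follows. ∎

We use two classical facts about Laguerre polynomials (Szegő, 1975, Section 5.1). First, the monic multiple $\ell_k$ of $L_k^{(c-1)}$ satisfies
$$x\ell_k''+(c-x)\ell_k'+k\ell_k=0.\tag{3.7}$$
Second, by the three-term recurrence, $\ell_k$ is the characteristic polynomial of a symmetric tridiagonal matrix $\mathcal J_k$. Its diagonal entries are $c+2j$ for $0\le j<k$, and its off-diagonal entries are $\sqrt{j(j+c-1)}$ for $1\le j<k$.

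**Lemma 3.4** (1) $\xi_1=c$, $\ \xi_{k+1}\ge\xi_k+2$, *and* $\ \xi_k\le(\sqrt k+\sqrt{k+c})^2-4$.

(2) *If $a$ is the first index of $B(i)$, then $y_i\le\xi_{p-a+1}$.*

**Proof.** Clearly $\xi_1=c$. Deleting the first row and column of $\mathcal J_{k+1}$ leaves a matrix that is entrywise at least $\mathcal J_k+2I_k$. All entries are nonnegative, so $\xi_{k+1}\ge\xi_k+2$. The row sums of $\mathcal J_k$ are at most
$$c+2k-2+2\sqrt{(k-1)(k+c-1)}\le c+2k-4+2\sqrt{k(k+c)}.$$
This proves (1).

For (2), it suffices to treat $i=a$, since $y_i\le y_a$. The $y_j$ are scale invariant, so we may assume $\phi_a=1$. Put $k=p-a+1$ and $J=\{a,\dots,p\}$, which is a union of blocks. For $j\in J$,
$$\lambda_j+e_j\le y_j+e_j\le c+2\sum_{l\in J,\,l\ne j}\frac{\lambda_j}{\lambda_j-\lambda_l},$$
because the omitted terms, with $l<a$, are negative.

For $x>\lambda_a$, multiply by $r_j=x/(x-\lambda_j)>0$ and sum over $J$. By (3.4) and Lemma 3.1(2),
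$$x\Big(\sum r_j-k\Big)\le c\sum r_j+\Big(\sum r_j\Big)^2-\sum r_j^2.$$
In terms of $\pi(x)=\prod_{j\in J}(x-\lambda_j)$, this says that $x\pi''+(c-x)\pi'+k\pi\ge0$ for $x>\lambda_a$.

We finish with Sturm's comparison argument. Suppose that $\lambda_a>\xi_k$. Then $\ell_k>0$ on $[\lambda_a,\infty)$, and there (3.7) gives
$$\{x^ce^{-x}(\pi'\ell_k-\pi\ell_k')\}'=x^{c-1}e^{-x}\ell_k\{x\pi''+(c-x)\pi'+k\pi\}\ge0.$$
But the function being differentiated is positive at $\lambda_a$ and tends to zero at infinity, a contradiction. Hence $y_a=\lambda_a\le\xi_k$. ∎

### 3.2 Proof of Proposition 2.1

We have $z_i(z_i+2)/\lambda_i=\phi_i\{y_i-2c+2+c(c-2)/y_i\}$. So (3.1), Lemma 3.3 and Lemma 3.1(3) give
$$3D_i\le\phi_iw(y_i)+2T_i,\qquad\sum_iD_i\le\sum_iT_i-c\sum_i\phi_i.\tag{3.8}$$
These are (2.3) and (2.4). They are equalities when the $\phi_i^{RM}$ are strictly increasing, since then all blocks are singletons.

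Formula (2.2) is an instance of the type of risk formula derived by Matsuda (2024). We prove it here because the integration by parts must be justified for the isotonized functions.

Consider a map $X\mapsto U\operatorname{diag}(\chi_i)U^tX$, where the $\chi_i$ are differentiable at $\Lambda$. By equivariance, it suffices to differentiate at $X=(\Lambda^{1/2},0)$. First-order perturbation of $XX^t$ shows that the derivative in the direction $(\eta_{ij})$ has $(i,j)$ entry
$$\chi_i\eta_{ij}+\begin{cases}2\sum_l\sqrt{\lambda_i\lambda_l}\,(\partial_l\chi_i)\,\eta_{ll},&j=i,\\[2pt]\dfrac{\chi_i-\chi_j}{\lambda_i-\lambda_j}\big(\lambda_j\eta_{ij}+\sqrt{\lambda_i\lambda_j}\,\eta_{ji}\big),&j\ne i,\ j\le p,\\[6pt]0,&j>p.\end{cases}\tag{3.9}$$
The matrix divergence of a map $g$ has $(i,j)$ entry $\sum_k\partial g_{ik}/\partial x_{jk}$. For the map above, it therefore equals
$$U\operatorname{diag}\Big(m\chi_i+2\lambda_i\partial_i\chi_i+\sum_{j\ne i}\lambda_j\frac{\chi_i-\chi_j}{\lambda_i-\lambda_j}\Big)U^t.\tag{3.10}$$

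Now let $g(X)=X-\delta^{RM*}$, and let $C$ denote constants depending only on $p$ and $m$. Lemma 3.2(1) reads
$$3K_i+\lambda_iA_i+\tfrac14z_i(z_i+2)\le(p-1)y_i.\tag{3.11}$$
Since $K_i,A_i\ge0$, it follows that $y_i\le C$ and $K_i\le C$. The bound on $K_i$, together with (3.3), gives
$$\lambda_i+\lambda_j\le C|\lambda_i-\lambda_j|\quad(j\notin B(i)),\qquad|\partial_j\phi_i|\le\frac C{\lambda_j\max(\lambda_i,\lambda_j)}\quad(\text{all }i,j).\tag{3.12}$$
By (3.9), the first derivatives of $g$ are bounded by $C/\lambda_p$. The same bound holds for $\|g\|^2$ and $|D_i|$.

This bound is integrable. Indeed, given the other rows of $X$, each diagonal entry of $(XX^t)^{-1}$ is the reciprocal of a noncentral chi-square variable with $c+2\ge3$ degrees of freedom.

The map $g$ is locally Lipschitz outside the set where $XX^t$ has a repeated or zero eigenvalue. That set is algebraic of codimension at least two, so almost every line parallel to a coordinate axis misses it. Hence $g$ is locally absolutely continuous on almost all such lines, and its derivatives are integrable. Stein's identity therefore applies, and $E[g(X)(X-\Theta)^t]$ is the expectation of (3.10) with $\chi_i=\phi_i$. Expanding the risk gives (2.2). ∎

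### 3.3 Proof of Proposition 2.2

The implication (a) ⇒ (b) is immediate. Put $\Delta_Q(X)=\operatorname{tr}\{QU\operatorname{diag}(D_i)U^t\}$. By (2.2), the risk is $m\operatorname{tr}Q+E[\Delta_Q]$.

*Proof that* (c) *implies* (a). First, (c) forces $m\ge2p$. Otherwise $p\ge c+2$, and Lemma 3.4(1) gives $\xi_p\ge3c+2$. Then $3d\ge(3c+2)-2-c>0$, so (c) fails for every $\varepsilon$.

If $c=1$, it follows that $p=2$. Here $y_1+y_2=4$ by (3.2), and $y_i\le\xi_2=2+\sqrt2$ by Lemma 3.4. So both $y_i$ lie in $[2-\sqrt2,2+\sqrt2]$, and (2.3) gives
$$3D_i\le\phi_i(y_i^2-4y_i+2)/y_i\le0.$$
This proves (a) for $c=1$.

Let $c\ge2$, so that $w'\ge1$. For $1\le k\le p$, put
$$d_k=\frac{w(\xi_k)+2(k-1)}3,\qquad\beta_k=k(c+1-k)\ge0,\qquad t_k=\phi_{p-k+1}-\phi_{p-k}\ge0,$$
where $\phi_0=0$. Then $d_p=d$, and $d_{k+1}\ge d_k+\frac43$ by Lemma 3.4(1).

For $i<j$, we have $(y_i-y_j)/(\lambda_i-\lambda_j)\le\phi_i$. Therefore
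$$\phi_i=\sum_{k>p-i}t_k,\qquad T_i\le\sum_{j\ne i}\min(\phi_i,\phi_j)=\sum_{k>p-i}(k-1)t_k.$$
Suppose that $k>p-i$ and $t_k>0$. Then $p-k+1$ is the first index of $B(i)$ or of an earlier block, so $y_i\le\xi_k$ by Lemma 3.4. Thus (3.8) yields
$$D_i\le\sum_{k>p-i}t_kd_k,\qquad\sum_iD_i\le-\sum_kt_k\beta_k.\tag{3.13}$$

For $Q\in\mathcal Q_\varepsilon$, the matrix $Q-(1-\varepsilon)I_p/p$ is nonnegative definite with trace $\varepsilon$. Hence, with $d_k^+=\max(d_k,0)$,
$$\Delta_Q\le\frac{1-\varepsilon}p\sum_iD_i+\varepsilon\max_iD_i\le\sum_kt_k\Big\{\varepsilon d_k^+-\frac{(1-\varepsilon)\beta_k}p\Big\}.$$
We show by downward induction that $\varepsilon d_k^+\le(1-\varepsilon)\beta_k/p$. For $k=p$ this follows from (c), because $\beta_p/p=m-2p\ge0$. For $k<p$ it is trivial if $d_k\le0$.

Suppose that $d_k>0$. It suffices to show $\beta_{k+1}/d_{k+1}\le\beta_k/d_k$. Since $\beta_{k+1}-\beta_k=c-2k$ and $d_{k+1}-d_k\ge\frac43$, this follows from
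$$3d_k(c-2k)\le4\beta_k.\tag{3.14}$$
Inequality (3.14) is clear when $c\le2k$. When $c>2k$, Lemma 3.4(1) and the arithmetic–geometric mean inequality give
$$3d_k\le4k-c+2\sqrt{k(k+c)}\le4k-c+2k+\frac{k+c}2=\frac{13k-c}2.$$
Moreover,
$$8k(c-k)-(13k-c)(c-2k)=c^2-7kc+18k^2>0.$$
These two inequalities prove (3.14). Hence $\Delta_Q\le0$ almost everywhere, and (a) holds.

*Proof that* (b) *implies* (c). Let $x_1>\dots>x_p$ be the zeros of $\ell_p$. Evaluating (3.7) at these zeros shows that all $\phi_i^{RM}$ equal one at $\Lambda=\operatorname{diag}(x_i)$. This is Stieltjes' relation (Szegő, 1975, Section 6.7).

The vector $(\phi_i^{RM})$ is the gradient of $c\sum_i\log\lambda_i+2\sum_{i<j}\log(\lambda_i-\lambda_j)$, whose Hessian is negative definite. By the inverse function theorem, there are points $\Lambda$ tending to $\operatorname{diag}(x_i)$ at which the $\phi_i^{RM}$ are strictly increasing. Along these points $\phi_i\to1$ and $A_i\to0$. The equality cases of Proposition 2.1 give
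$$D_i\to\frac{w(x_i)+2(p-1)}3,\qquad\sum_iD_i\to p(2p-m).\tag{3.15}$$

Take $Q$ as in (b), and take $U$ with first column $v$. Then $\Delta_Q\to\varepsilon d-(1-\varepsilon)(m-2p)$. If (c) fails, there is thus a matrix $X_0$ at which $\Delta_Q$ is continuous and positive.

Let $Z$ be a standard normal $p\times m$ matrix. Since $\Delta_Q$ is homogeneous of degree $-2$,
$$\tau^2E_{\Theta=\tau X_0}[\Delta_Q(X)]=E[\Delta_Q(X_0+Z/\tau)]\longrightarrow\Delta_Q(X_0)>0\qquad(\tau\to\infty).\tag{3.16}$$
To justify the limit, use continuity on a small ball of radius $r$ about $X_0$. Outside this ball, for $\tau\ge1$, the density of $X_0+Z/\tau$ is at most $\tau^{pm}e^{-(\tau^2-1)r^2/2}$ times the density of $X_0+Z$. The bound $|\Delta_Q|\le C/\lambda_p$ is integrable against the latter density, so the outside contribution tends to zero.

Thus the risk at $\tau X_0$ exceeds $m\operatorname{tr}Q$ for large $\tau$, and (b) fails.

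*The case $m=2p$, $p\ge3$.* Here $c\ge2$, so the limits of the $D_i$ in (3.15) are strictly decreasing in $i$ and sum to zero. Suppose that $Q$ has eigenvalues $q_1\ge\dots\ge q_p$, not all equal. Choose $U$ with $U^tQU=\operatorname{diag}(q_i)$. By Chebyshev's sum inequality, $\Delta_Q=\sum q_iD_i$ has a positive limit, and (3.16) again excludes minimaxity. ∎

### 3.4 Proof of Proposition 2.3

(1) For $\delta^{RM*}$, this is Proposition 2.2 with $\varepsilon=1$. Its proof also shows that all $D_i\le0$ almost everywhere when $d\le0$.

Let $A_i^+$ and $D_i^+$ be given by (2.1) with each $\phi_j$ replaced by $\phi_j^+=\min(\phi_j,1)$. Truncation does not increase the absolute values of derivatives or divided differences. So (2.2) holds for $\delta_+^{RM*}$ with $D_i^+$, and $|D_i^+|\le C/\lambda_p$. The set where some $\phi_i=1$ is null.

If $\phi_i<1$, then $A_i^+\le A_i$, so $D_i^+\le D_i$. If $\phi_i>1$, then $|1-\phi_j^+|\le|\phi_i-\phi_j|/\phi_i$, so $A_i^+\le A_i/\phi_i$. Since $\partial_i\phi_i<0$ by (3.3),
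$$D_i^+=\lambda_i-2m+2A_i^+\le D_i/\phi_i.$$
Hence $d\le0$ implies that all $D_i^+\le0$.

Conversely, let $d>0$ and take $X_0$ as in Section 3.3 with $\varepsilon=1$. Near $X_0$ and for large $\tau$, we have $\tau^2D_i^+(\tau X)=D_i(X)$. Also $|\tau^2D_i^+(\tau X)|\le C/\lambda_p(X)$ almost everywhere. So the limit in (3.16) is unchanged for $\delta_+^{RM*}$, which is therefore not minimax.

(2) For $p=2$, we have $\xi_2^2=2(c+1)\xi_2-c(c+1)$. This gives $d=-c(c-1)/\xi_2\le0$.

For $p=3$, put $\zeta=\xi_3-c>0$. Then $3\xi_3d=\zeta^2-(3c^2-4c)$, and $\zeta$ is the largest zero of
$$\ell_3(z+c)=z^3-6z^2+(6-3c)z+4c.$$
This cubic increases on $[c+2,\infty)$, and its value at $z=c+2$ is $(c+1)(c^2-4c-4)$. For $c\le4$ we get $\zeta^2>(c+2)^2>3c^2-4c$. For $c\ge5$ we get $\zeta^2<(c+2)^2<3c^2-4c$. So $d\le0$ exactly when $m=c+4\ge9$.

(3) For $\gamma>0$, solving a quadratic inequality in $\sqrt\gamma$ shows that
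$$\varepsilon(1+2\sqrt\gamma-\gamma)\le(1-\varepsilon)(\gamma-2)\iff\gamma\ge\kappa(\varepsilon).\tag{3.17}$$
Note that $\kappa(\varepsilon)\ge2$. If $c=1$ and $m\ge\kappa(\varepsilon)p$, then $(p,m)=(2,4)$, and (c) holds by part (2).

Let $c\ge2$ and put $\sigma=(\sqrt m+\sqrt p)^2$. Lemma 3.4(1) gives $\xi_p\le\sigma-4$, so $w(\xi_p)\le w(\sigma)-4$. Also $c(c-2)\ge(m-p)^2-4\sigma$. Therefore
$$3d\le\sigma-2m+4p-2(\sqrt m-\sqrt p)^2=3(p+2\sqrt{mp}-m).$$
By (3.17) with $\gamma=m/p$, condition (c) holds when $m\ge\kappa(\varepsilon)p$.

Now let $p\to\infty$ and $m/p\to\gamma$. Evaluate the Rayleigh quotient of $\mathcal J_p$ at the indicator vector of the last $\lfloor\sqrt p\rfloor$ coordinates. This gives $\liminf\xi_p/p\ge(1+\sqrt\gamma)^2$, and Lemma 3.4(1) gives the matching upper bound. Hence $d/p\to1+2\sqrt\gamma-\gamma$. By (3.17), condition (c) eventually fails if $\gamma<\kappa(\varepsilon)$. ∎

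### 3.5 Proof of Proposition 2.4

By orthogonal equivariance, $\widehat\delta$ does not depend on the choice of square root of $\widehat\Sigma$. It is therefore equivariant under all nonsingular transformations of the rows, and we may assume $\Sigma=I_p$.

Put $N=n+p+1$. With $g$ as in Section 3.2, we have $\widehat\delta=X-H/N$, where $H=S^{1/2}g(S^{-1/2}X)$. In this subsection $U$ and $\Lambda$ are defined by $S^{-1/2}XX^tS^{-1/2}=U\Lambda U^t$. We first prove that
$$N^2\big(E\|\widehat\delta-\Theta\|^2-mp\big)=E\Big[N\sum_iD_i+\sum_iy_i\Gamma_i\Big].\tag{3.18}$$
This is the unbiased risk formula of Konno (1991) in the present notation, and again the regularity must be checked.

The trace of a Jacobian is unchanged by linear conjugation. For fixed $S$, the bounds of Section 3.2 justify Stein's identity in $X$, and (3.10) gives
$$E[\operatorname{tr}H(X-\Theta)^t]=E\Big[\sum_i(c\phi_i-\Gamma_i/2)\Big].\tag{3.19}$$

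To evaluate $E\|H\|^2$, write $S=WW^t$, where $W$ is a standard normal $p\times n$ matrix. Put $\mu_i=1/\lambda_i$, and regard $\psi_i=\lambda_i\phi_i^2=\mu_iy_i^2$ as a function of $\mu$. For a $p\times n$ matrix $Y$ with $YY^t=O\operatorname{diag}(\mu_i)O^t$, where $O$ is orthogonal and the $\mu_i$ increase, define
$$h(Y)=O\operatorname{diag}(\psi_i)O^tY.$$
Let $P=(XX^t)^{1/2}$. For $Y=P^{-1}W$ we may take $O=P^{-1}S^{1/2}U\Lambda^{1/2}$, and hence
$$\|H\|^2=\operatorname{tr}\{SU\operatorname{diag}(\psi_i)U^t\}=\operatorname{tr}\{Ph(P^{-1}W)W^t\}.$$

By (3.12), $|\partial y_i/\partial\mu_j|\le C\lambda_i$, so $|\partial\psi_i/\partial\mu_j|\le C$. Thus the $\psi_i$ are Lipschitz on the convex cone $0<\mu_1<\dots<\mu_p$ and extend to $\mu_1=0$. Also,
$$\frac{\psi_i-\psi_j}{\mu_i-\mu_j}=y_j^2-\lambda_j\frac{y_i^2-y_j^2}{\lambda_i-\lambda_j}\tag{3.20}$$
is bounded. For different blocks this follows from (3.12), and within a block $\lambda_j(y_i-y_j)/(\lambda_i-\lambda_j)=y_j$.

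Consequently, even when $n=p$, the map $h$ is locally Lipschitz outside the codimension-two set where $YY^t$ has a repeated eigenvalue. By (3.9), its derivatives are $O(\|Y\|^2)$. So Stein's identity applies in $W$ for fixed $X$.

Use (3.10) with $(n,\mu,\psi)$ in place of $(m,\lambda,\chi)$. Since $\mu_i\,\partial\psi_i/\partial\mu_i=\psi_i-2y_i\partial_iy_i$, formula (3.20) gives
$$\begin{aligned}E\|H\|^2&=E\Big[N\sum_i\psi_i-4\sum_iy_i\partial_iy_i-\sum_i\sum_{j\ne i}\frac{y_i^2-y_j^2}{\lambda_i-\lambda_j}\Big]\\&=E\Big[N\sum_iy_i\phi_i+\sum_iy_i\Gamma_i\Big].\end{aligned}\tag{3.21}$$
The integrands on the right of (3.19) and (3.21) are bounded by multiples of $1/\lambda_p\le\operatorname{tr}S\cdot\operatorname{tr}(XX^t)^{-1}$, which is integrable. Combining the two formulas with (3.1) proves (3.18).

We now bound the integrand in (3.18). By Lemma 3.1(3), $\sum(z_i+2)\phi_i=(p+1)\sum\phi_i-\sum A_i$. So the last inequality of Lemma 3.3 becomes
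$$\sum_iy_i\Gamma_i\le-\frac23(p^2-1)\sum_i\phi_i+\frac23\sum_i(z_i+p+1)A_i.$$
Put $\nu=m-2p$. In view of (2.4), $\widehat\delta$ is minimax if, for every $i$,
$$\Big\{\frac23(z_i+p+1)-N\Big\}A_i\le\Big\{N\nu+\frac23(p^2-1)\Big\}\phi_i.\tag{3.22}$$

The right side is nonnegative in both cases of the proposition. Since $N\ge2p+1$, the left side is at most $\frac23xA_i$, where $x=z_i-2p$. We may therefore assume $x>0$. Then $z_i(z_i+2)/y_i\ge\max(z_i-c,0)$. With $q=p-1$, inequality (3.11) gives
$$A_i\le q\phi_i,\qquad0\le A_i\le\frac{4q+c-z_i}4\,\phi_i\le\frac{3q+\nu-x}4\,\phi_i.\tag{3.23}$$
In particular, $x\le3q+\nu$.

*Case* (1). If $0\le\nu\le q$, then (3.23) gives $xA_i\le(3q+\nu)^2\phi_i/16\le q^2\phi_i$. If $\nu\ge q$, it gives $xA_i\le q(3q+\nu)\phi_i\le(q^2+3q\nu)\phi_i$. Either way (3.22) follows, because $q^2\le p^2-1$ and $2q\le N$.

*Case* (2). By case (1), we may assume $\nu<0$. Then $z_i\le2p+3q$, so $\frac23(z_i+p+1)<4p<N$. The left side of (3.22) is thus nonpositive.

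Finally, let $m<2p$. By Proposition 2.2 with $\varepsilon=0$, there is a $\Theta$ with $E\|\delta^{RM*}-\Theta\|^2>mp$. Construct the Wishart matrices for all $n$ from one sequence of independent standard normal vectors. Then $\widehat\Sigma\to I_p$, and hence $\widehat\delta\to\delta^{RM*}$, almost surely. By Fatou's lemma, the risk of $\widehat\delta$ at $(\Theta,I_p)$ exceeds $mp$ for every sufficiently large $n$. ∎

## 4 Numerical illustration

The conditions of Section 2 can be evaluated without simulation. Table 1 treats $p=3$, using the cubic in Section 3.4. The estimator is minimax under the Frobenius loss in all four cases, but the departure from equal weights that it tolerates depends strongly on $m$.

**Table 1:** The largest $\varepsilon$ for which $\delta^{RM*}$ is minimax throughout $\mathcal Q_\varepsilon$ ($p=3$, rounded values).

| $m$ | $\xi_3$ | $d$ | largest $\varepsilon$ |
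|---|---|---|---|
| 6 | 7.76 | 1.25 | 0 |
| 7 | 9.17 | 0.84 | 0.54 |
| 8 | 10.54 | 0.34 | 0.85 |
| 9 | 11.89 | −0.21 | 1 |

For unknown covariance, Proposition 2.4(2) applies to $(p,m,n)=(7,13,21)$, and to $p=100$, $n=300$ with any $m\ge184$. With known covariance, minimaxity under the Frobenius loss requires $m\ge14$ and $m\ge200$, respectively.

Two questions are not settled here. Proposition 2.2 is exact for the classes $\mathcal Q_\varepsilon$ and for the weights in (b), but it does not decide every individual $Q$. Also, for fixed $n$ and $m<2p$, Proposition 2.4 gives only a sufficient condition.
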